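\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\samp}{\mathcal{M}}
\newcommand{\partition}{\mathcal{F}}
\newcommand{\bd}{\partial\mathcal{F}}
\newcommand{\inter}{\mathcal{F}^{\circ}}
\newcommand{\noise}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Recovery Conditions and Optimal Edge Sampling\\ for Network Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
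The network Lasso learns a graph signal from a few noisy labels by penalizing total variation. Mara and Jung showed that it recovers clustered signals stably under the network compatibility condition (NCC), a flow condition with a margin $L>1$. Their estimator uses every edge of the data graph, and on $N$ nodes there may be of order $N^2$ edges. We prove that, under the same condition and on every connected weighted graph, a random subgraph with
$(1+\eta)N\log N/\log\frac{L+1}{2\sqrt{L}}$ edges suffices, for any fixed $\eta>0$ and large $N$. The subgraph is drawn without knowledge of the clusters, the sampled nodes or the labels. The error, measured on the full graph, remains proportional to the noise, so that recovery from noiseless labels is exact. The edge count is optimal, including its leading constant. With $1-\eta$ in place of $1+\eta$, there are data graphs for which every method of choosing a surrogate graph fails, even if it may create new edges. The proof rests on an exponential inequality for random spanning trees which holds for all cuts at once.
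\end{abstract}

\section{Introduction}
\label{sec_intro}

We study semi-supervised learning for datasets whose $N$ data points are linked by pairwise similarities. The data points and similarities form a weighted data graph, and the labels form a signal on its nodes. Noisy labels are available on a small sampling set. The remaining labels are to be inferred from the hypothesis that the signal varies little within clusters.

The network Lasso \cite{Hallac} does this by balancing the fit to the known labels against the total variation (TV) of the signal. Mara and Jung \cite{MaraJung} introduced the network compatibility condition (NCC), which asks for certain flows between the sampled nodes and the cluster boundaries. It has two parameters, a demand bound $K$ and a margin $L$. Their main theorem bounds the TV error of the network Lasso by a constant, depending only on $K$ and $L$, times the $\ell_1$ norm of the noise.

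This guarantee is for an estimator that uses the entire graph. Message passing solvers store a variable and send a message for each edge in each iteration, which is expensive for dense similarity graphs. A cut or spectral sparsifier \cite{BK,BSS} approximates the objective function with few edges, but this property alone does not preserve the guarantee. Indeed, there are graphs on which every fixed subgraph with $o(N^2)$ edges fails for some noiseless signal satisfying the NCC (Corollary~\ref{cor_det}).

In this paper, we extend the theorem of \cite{MaraJung} to sparse random subgraphs and determine how many edges it needs. For each fixed $L>1$, the answer in the worst case over data graphs is
\begin{equation}
\label{equ_threshold}
(1+o(1))\,\frac{N\log N}{I(L)},\qquad\text{where}\quad I(L):=\log\frac{L+1}{2\sqrt{L}}.
\end{equation}
Above this budget, a union of random spanning trees gives stable recovery on every connected weighted graph, with no assumption beyond the NCC. Our bound also covers signals that are only approximately clustered. Below this budget, no choice of surrogate graph guarantees even noiseless recovery. The dependence between the edges of a tree matters here. Keeping the edges of a complete graph independently with a common probability leaves isolated nodes until about $\frac12N\log N$ edges are kept, whereas $1/I(L)\to0$ as $L\to\infty$.

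The closest results are \cite{MaraJung} and its journal version \cite{WhenIs}. Flow conditions have since been applied to vector-valued labels \cite{Vector}, to the squared loss \cite{Vesselinova}, and to approximately clustered signals with exact labels \cite{TVMin}. All of these works run the estimator on the full graph. Sparsifying before estimating was studied for quadratic Laplacian regularization in \cite{Sadhanala,Calandriello}, and \cite{DFS} replaces the graph by a chain for TV denoising of fully observed signals. These works do not address exact recovery from partial labels. Unions of random spanning trees were analyzed as sparsifiers, up to constant or logarithmic factors, in \cite{GRV,FungHarvey,KyngSong,KKS}.

Several of our tools are borrowed. The edge probabilities are those of the lexicographically optimal base \cite{Fujishige}, also known as the ideal tree packing \cite{Thorup}. We realize them by a maximum entropy tree as in \cite{Asadpour}. Decomposing a graph into layers by edge strength goes back to \cite{BK}, and counting cuts through the tree edges they contain goes back to \cite{Karger}. The converse uses the failure of a majority vote at a single node, as do the lower bounds for the stochastic block model \cite{ABH}. The new ingredient, which yields the exact constant, is Lemma~\ref{lem_exp}.

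{\bf Outline.} Section~\ref{sec_setup} sets up the network Lasso on a surrogate graph. Section~\ref{sec_main} recalls the NCC, describes the edge sampling scheme, and states the recovery theorem and its converse. Section~\ref{sec_numerical} evaluates the bounds on examples. All proofs are in the appendices.

\section{Problem Formulation}
\label{sec_setup}

The data graph $\graph=(\nodes,\edges,\mathbf{W})$ is simple, undirected and connected. It has $N\ge2$ nodes and edge weights $W_e>0$. A graph signal $x\in\mathbb{R}^{\nodes}$ assigns the label $x[i]$ to node $i$. We observe
\begin{equation}
y_i=x[i]+\noise[i]\qquad\text{for } i\in\samp,
\end{equation}
where $\samp\subseteq\nodes$ is the sampling set and the noise $\noise$ is arbitrary. Logarithms are natural.

For a signal $u$ and a pair $e=\{i,j\}$, put $|u|_e:=|u[i]-u[j]|$. For an edge set $\mathcal{S}\subseteq\edges$ and alternative weights $H_e\ge0$, put
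\begin{equation}
\|u\|_{\mathcal{S}}:=\sum_{e\in\mathcal{S}}W_e|u|_e,\qquad
\|u\|_{\mathcal{S},H}:=\sum_{e\in\mathcal{S}}H_e|u|_e,\qquad
\|u\|_{\samp}:=\sum_{i\in\samp}|u[i]|.
\end{equation}
The total variation is $\|u\|_{\TV}:=\|u\|_{\edges}$. For $S\subseteq\nodes$, we write $\cut(S)$ for the set of edges with exactly one endpoint in $S$.

\subsection{Learning Graph Signals on a Surrogate Graph}

A \emph{surrogate graph} $H$ assigns a weight $H_e\ge0$ to each pair of distinct nodes. Its edges are the pairs of positive weight. We call it a \emph{subgraph} if all its edges lie in $\edges$. The network Lasso on $H$, with parameter $\lambda>0$, is
\begin{equation}
\label{equ_nlasso}
\hat{x}\in\argmin_{u\in\mathbb{R}^{\nodes}}\ \sum_{i\in\samp}|u[i]-y_i|+\lambda\sum_{e}H_e|u|_e .
\end{equation}
This is equivalent to a linear program that is bounded below, so solutions exist. The choice $H=\mathbf{W}$ is the estimator of \cite{MaraJung}. We want $H$ to have few edges and to be chosen before any label is seen. The error is always measured on the original graph, by $\|\hat{x}-x\|_{\TV}$.

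\section{Network Compatibility Condition and Edge Sampling}
\label{sec_main}

Let $\partition$ be a partition of $\nodes$ into clusters. Its boundary $\bd$ consists of the edges between different clusters, and $\inter:=\edges\setminus\bd$ consists of the interior edges. A signal is \emph{clustered} if it is constant on each cluster. A \emph{flow} assigns numbers $h(i,j)=-h(j,i)$ to the edges $\{i,j\}\in\edges$. Its demand at node $i$ is $d[i]:=\sum_j h(j,i)$.

\begin{definition}[\cite{MaraJung,WhenIs}]
\label{def_ncc}
The sampling set $\samp$ and the partition $\partition$ satisfy the NCC with parameters $K,L>0$ if, for every orientation of the boundary edges, some flow has the following properties:
\begin{itemize}
\item each boundary edge $e$ carries $LW_e$ in its prescribed direction,
\item each interior edge $e$ carries at most $W_e$ in absolute value,
\item $|d[i]|\le K$ for $i\in\samp$, and $d[i]=0$ for $i\notin\samp$.
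\end{itemize}
\end{definition}

As made explicit in \cite{WhenIs}, the capacity constraint applies to interior edges only. We use the NCC through the known inequality \cite[Lemma~6]{WhenIs}
\begin{equation}
\label{equ_compat}
L\|u\|_{\bd}-\|u\|_{\inter}\le K\|u\|_{\samp}\qquad\text{for all }u\in\mathbb{R}^{\nodes}.
\end{equation}
To see it, direct each boundary edge towards an endpoint with the larger value of $u$. The quantity
$\sum_i d[i]u[i]=\sum_{\{i,j\}\in\edges}h(j,i)(u[i]-u[j])$
then lies between the two sides of \eqref{equ_compat}.

Our surrogate graph is built from random spanning trees, which we view as subsets of $\edges$.

\begin{definition}
\label{def_tree}
A random spanning tree $T$ of $\graph$ is \emph{balanced} if
\begin{itemize}
\item there is an orthogonal projection matrix $Q\in\mathbb{R}^{\edges\times\edges}$ such that $\Prob(D\subseteq T)=\det Q_D$ for all $D\subseteq\edges$, where $Q_D$ is the principal submatrix indexed by $D$,
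\item the probabilities $p_e:=\Prob(e\in T)$ are positive, and $T$ is almost surely a maximum weight spanning tree for the weights $\kappa_e:=W_e/p_e$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem_exist}
Every connected weighted graph has a balanced random spanning tree.
\end{lemma}

Appendix~\ref{app_tree} proves this and shows how to sample such a tree in polynomial time, after an arbitrarily small perturbation of the weights. Now fix a design parameter $\ell>1$ and draw $t$ independent copies of a balanced tree. Let $n_e$ be the number of copies containing $e$, and set
\begin{equation}
\label{equ_H}
H_e:=\frac{\ell\log\ell}{\ell-1}\cdot\frac{\kappa_e n_e}{t}\qquad\text{for }e\in\edges .
\end{equation}
This subgraph has at most $t(N-1)$ edges. Our main result is that it can take the place of $\graph$ whenever the NCC holds with a margin larger than $\ell$.

\begin{theorem}
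\label{thm_main}
Let $\ell>1$ and $\delta\in(0,1)$, and let $H$ be given by \eqref{equ_H} with
\begin{equation}
\label{equ_t}
t\ \ge\ 4+\frac{4+\log(N/\delta)}{I(\ell)} .
\end{equation}
Fix a partition $\partition$. With probability at least $1-\delta$, the following holds simultaneously for all $\samp$, $K>0$ and $L>\ell$ for which the NCC is satisfied, for all signals $x$, and for all noise vectors $\noise$. If
$0<\lambda\le\lambda^*:=\frac{L+1}{(\ell+1)K}$, then every solution of \eqref{equ_nlasso} obeys
\begin{equation}
\label{equ_main}
\|\hat{x}-x\|_{\TV}\le\frac{(\ell+1)K+(L+1)/\lambda}{L-\ell}\,\|\noise\|_{\samp}
+\frac{2(L+1)}{L-\ell}\,\|x\|_{\inter,H}.
\end{equation}
In particular, if $x$ is clustered and $\lambda=\lambda^*$, then
\begin{equation}
\label{equ_main_clustered}
\|\hat{x}-x\|_{\TV}\le\frac{2(\ell+1)K}{L-\ell}\sum_{i\in\samp}|\noise[i]| .
\end{equation}
\end{theorem}

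The law of $H$ depends only on $\graph$, $\ell$ and $t$, so one subgraph can be reused for many learning tasks. Only the partition must be fixed in advance. The sampling set, the signal values and the noise may all be chosen after seeing $H$. The last term of \eqref{equ_main} accounts for variation within clusters. For a fixed signal $x$, we have $\E\|x\|_{\inter,H}=\frac{\ell\log\ell}{\ell-1}\|x\|_{\inter}$.

The full graph is the endpoint $\ell=1$. For $H=\mathbf{W}$, the proof gives \eqref{equ_main} with $\ell=1$ and no randomness. For clustered $x$ and $\lambda=1/K$, this reads
\begin{equation}
\label{equ_source}
\|\hat{x}-x\|_{\TV}\le K\Big(1+\frac{4}{L-1}\Big)\|\noise\|_{\samp}.
\end{equation}
This is the theorem of \cite{MaraJung,WhenIs}, except that the constant is printed there as $K+4/(L-1)$. The printed form does not scale correctly with the weights, and Section~\ref{sec_numerical} gives a counterexample to it. For every $L>1$, the sparse bound \eqref{equ_main_clustered} is smaller than \eqref{equ_source} if $\ell<1+(L-1)^2/(3L+1)$. This gain in the constant comes simply from retuning $\lambda$. The substance of Theorem~\ref{thm_main} is the edge count.

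The fewest edges are obtained by taking $\ell$ close to $L$. Given $\eta>0$, choose $\ell\in(1,L)$ with $I(\ell)>I(L)/(1+\eta)$, and let $\delta=1/\log N$. For large $N$, the bound \eqref{equ_main_clustered} then holds with at most $(1+\eta)N\log N/I(L)$ edges, and its constant depends only on $K$, $L$ and $\eta$. The next result shows that this budget cannot be lowered, which establishes \eqref{equ_threshold}.

\begin{theorem}
\label{thm_converse}
Fix $L>1$ and $\eta\in(0,1)$. There is $c>0$ such that, for all large $N$, there exist a connected graph on $N$ nodes with unit weights, a sampling set $\samp$ of size $O(N/\log^2N)$, and $K>0$ with the following property. Let $H$ be any random surrogate graph, not necessarily a subgraph, with at most
\[
(1-\eta)\,\frac{N\log N}{I(L)}
\]
edges. Then there are a fixed partition satisfying the NCC with parameters $K,L$ and a fixed clustered signal $x\in\{0,1\}^{\nodes}$ for which recovery fails with probability at least $1-\exp(-N^c)$. Here failure means that, with $\noise=0$ and for every $\lambda>0$, problem \eqref{equ_nlasso} has a solution with $\|\hat{x}-x\|_{\TV}>0$.
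\end{theorem}

For small sampling sets, a single subgraph can serve all partitions at once.

\begin{corollary}
\label{cor_det}
Let $1\le m<N$ and $\ell>1$.
\begin{itemize}
\item[(a)] Every data graph has a subgraph $H$ with at most $(N-1)\big\lceil4+\frac{5+(m+1)\log N}{I(\ell)}\big\rceil$ edges for which the conclusion of Theorem~\ref{thm_main} holds for all partitions and all sampling sets of size at most $m$.
\item[(b)] Let $L>1$, let $\graph$ be the complete bipartite graph with unit weights and sides of sizes $m$ and $N-m$, and let $\samp$ be the first side. Suppose that a subgraph never fails, in the sense of Theorem~\ref{thm_converse}, on a clustered signal whose partition satisfies the NCC with parameters $K=LN$ and $L$. Then it has more than $m(N-m)/(L+1)$ edges.
\end{itemize}
\end{corollary}

Taking $m=\lfloor N/2\rfloor$ in (b) shows that Theorem~\ref{thm_main} needs randomization. The probabilistic part of its proof is the following inequality. It allows coefficients of both signs, which lets us control interior and boundary edges together.

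\begin{lemma}
\label{lem_exp}
Let $\zeta\in(0,1)$ and $t(1-\zeta)\ge4$, and let $n_e$ be the edge counts of $t$ independent copies of a balanced tree. Fix real numbers $\theta_e$ with $\exp(\theta_e)\ge\zeta/2$. Except with probability at most $(1+\zeta^t)^{N-1}-1$,
\begin{equation}
\label{equ_exp}
\sum_{e\in\edges}\theta_e\,\frac{\kappa_en_e}{t}\,|u|_e\ \le\ \sum_{e\in\edges}\Big(\frac{\exp(\theta_e)}{\zeta}-1\Big)W_e|u|_e
\qquad\text{for all }u\in\mathbb{R}^{\nodes}.
\end{equation}
\end{lemma}

\section{Numerical Examples}
\label{sec_numerical}

Table~\ref{tab} evaluates \eqref{equ_t}, \eqref{equ_main_clustered} and \eqref{equ_source} for a million nodes. For instance, if the NCC holds with $L=29$, then $48$ trees suffice, however dense the data graph is. The error is then at most $K\|\noise\|_{\samp}$.

\begin{table}[h]
\centering
\caption{Number of trees and error constants for $N=10^6$ and $\delta=0.01$.}
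\label{tab}
\begin{tabular}{ccccc}
\toprule
$L$ & $\ell$ & trees $t$ & subgraph, \eqref{equ_main_clustered} & full graph with $\lambda=1/K$, \eqref{equ_source}\\
\midrule
$4$ & $2$ & $385$ & $3K$ & $2.33K$\\
$9$ & $4$ & $105$ & $2K$ & $1.50K$\\
$29$ & $9$ & $48$ & $K$ & $1.14K$\\
$249$ & $49$ & $22$ & $0.5K$ & $1.02K$\\
\bottomrule
\end{tabular}
\end{table}

Our second example explains why we compare with \eqref{equ_source} rather than with the printed constant. Take a chain of six nodes, all sampled, with all weights equal to $8$ and clusters $\{1,2,3\}$ and $\{4,5,6\}$. The flow with values $4,8,12,8,4$ along the chain, and its negative, verify the NCC with $K=4$ and $L=3/2$. Let $x=(1,1,1,0,0,0)$ and $y=(1,1,0,0,0,0)$, so that $\|\noise\|_{\samp}=1$. For $H=\mathbf{W}$ and $\lambda=1/4$, the objective in \eqref{equ_nlasso} is at least
\[
\big(|1-u[1]|+|u[1]-u[6]|+|u[6]|\big)+\big(|1-u[2]|+|u[2]-u[5]|+|u[5]|\big)\ge2,
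\]
and $u=y$ attains the value $2$. This solution has TV error $16$, while $K+4/(L-1)=12$.

\section{Conclusions}

The recovery guarantee for the network Lasso under the NCC survives when the data graph is replaced by about $\log N/I(L)$ random spanning trees. In the worst case, no surrogate graph that is chosen independently of the signal can do with a constant fraction fewer edges. The margin $L$ thus governs both the sensitivity to noise and the number of similarities that must be kept. Our optimality claim concerns the number of edges used by \eqref{equ_nlasso} for fixed $L$. We do not claim that the error constant in \eqref{equ_main_clustered} is the best possible for a given budget.

\appendices

\section{Proof of Lemma~\ref{lem_exist}}
\label{app_tree}

We use the transfer current theorem \cite{BP}, \cite[Sec.~4.2]{LP}. It states that, for positive conductances $c_e$, the random spanning tree with law proportional to $\prod_{e\in T}c_e$ satisfies $\Prob(D\subseteq T)=\det Q_D$ for all $D\subseteq\edges$. Here $Q$ is the orthogonal projection onto the column space of the signed edge--node incidence matrix with rows scaled by $\sqrt{c_e}$.

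Let $P$ be the convex hull of the indicator vectors $\mathbf{1}_T$ of spanning trees. Every edge lies in a spanning tree, so $P$ contains a positive vector. Hence $\sum_eW_e\log p_e$ has a maximizer $p$ on $P$, and $p$ is positive. With $\kappa_e=W_e/p_e$, first-order optimality gives $\langle\kappa,\mathbf{1}_T\rangle\le\langle\kappa,p\rangle$ for every spanning tree $T$. A random tree with marginals $p$ attains equality in expectation, and therefore almost surely. So any such tree has the second property in Definition~\ref{def_tree}.

To obtain the first property, consider the smooth function
\[
f(\gamma):=\log\sum_T\exp\langle\gamma,\mathbf{1}_T\rangle-\langle\gamma,p\rangle,\qquad\gamma\in\mathbb{R}^{\edges}.
\]
It is nonnegative because $p\in P$. Let $\gamma_k$ minimize $f(\gamma)+\|\gamma\|_2^2/k$. Then $\|\gamma_k\|_2^2\le kf(0)$, so $\nabla f(\gamma_k)=-2\gamma_k/k\to0$. This says that the marginals of the law proportional to $\exp\langle\gamma_k,\mathbf{1}_T\rangle$ converge to $p$. Each of these laws has the first property, by the transfer current theorem. The set of laws and the set of orthogonal projections are compact. A subsequential limit therefore has the first property and marginals $p$. \hfill$\square$

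\emph{Computation.} The following is not needed for the theorems. For rational weights, $p$ is the lexicographically optimal base of the graphic matroid with respect to $\mathbf{W}$ and is computable in polynomial time \cite{Fujishige}. For each value of $\kappa$, contract the edges of larger value and delete those of smaller value. On each component of the resulting graph, $p$ restricts to a point of the spanning tree polytope. By \cite[Thm.~5.2]{Asadpour}, conductances whose tree marginals satisfy $\tilde p_e\le(1+\xi)p_e$ can be found in time polynomial in $N$, $\log(1/\min_ep_e)$ and $\log(1/\xi)$. Both vectors have the same sum, so also $\tilde p_e\ge p_e-\xi N$. Thus, for any $\omega\in(0,1)$, we can arrange $|\tilde p_e/p_e-1|\le\omega$ for all $e$.

Draw these trees independently. Their union is a balanced tree for the weights $\widetilde W_e:=\kappa_e\tilde p_e$. For these weights, \eqref{equ_compat} holds with parameters $(1-\omega)K$ and $\frac{1-\omega}{1+\omega}L$, and the TV is at least $1-\omega$ times the original TV. The proof of Theorem~\ref{thm_main} uses the NCC only through \eqref{equ_compat}, so it applies with these changes.

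\section{Proof of Lemma~\ref{lem_exp}}

\emph{Step 1: a scalar inequality.} We claim that, for $\nu\in[0,1]$ and $\alpha\ge\zeta/2$,
\begin{equation}
\label{equ_scalar}
g:=(1-\nu+\nu\alpha)\exp\big(-\nu(\alpha/\zeta-1)\big)\qquad\text{satisfies}\qquad g^t\le1-\nu+\nu\zeta^t .
\end{equation}
Put $w:=1-\nu+\nu\alpha$, so that $g=w\exp(-w/\zeta)\exp(\nu+(1-\nu)/\zeta)$. The function $w\exp(-w/\zeta)$ is maximal at $w=\zeta$ and decreases afterwards. Hence, for all $\nu$,
\[
g\le g_2(\nu):=\zeta\exp\big((1-\nu)(1/\zeta-1)\big).
\]
Let $b:=1-\zeta/2$ and $\nu_0:=(1-\zeta)/b\in(0,1)$. For $\nu\le\nu_0$ we have $w\ge1-b\nu\ge\zeta$. So $g$ is at most its value at $\alpha=\zeta/2$, which is
\[
g_1(\nu):=(1-b\nu)\exp(\nu/2).
\]
Since $1-b\nu_0=\zeta$, we have $g_1(\nu_0)=g_2(\nu_0)$.

On $[0,\nu_0]$ we have $\nu\zeta/2\le(1-b\nu)/2$, and therefore $1-\nu=(1-b\nu)-\nu\zeta/2\ge(1-b\nu)/2$. It follows that
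\[
-(\log g_1)'(\nu)=\frac{b}{1-b\nu}-\frac12\ \ge\ \frac{b-1/2}{1-b\nu}\ \ge\ \frac{1-\zeta}{4(1-\nu)}\ \ge\ \frac{1}{t(1-\nu)} .
\]
Integrating from $0$ gives $g_1(\nu)^t\le1-\nu$, which proves \eqref{equ_scalar} on $[0,\nu_0]$. The convex function $g_2^t$ is thus at most the affine function $1-\nu+\nu\zeta^t$ at $\nu=\nu_0$, and the two agree at $\nu=1$. This proves \eqref{equ_scalar} on $[\nu_0,1]$.

\emph{Step 2: one edge set.} Write $a_e:=\exp(\theta_e)$. For $D\subseteq\edges$, define
\[
X(D):=\sum_{e\in D}\big(\theta_en_e-t\,p_e(a_e/\zeta-1)\big).
\]
We claim that, with $T$ a single copy of the balanced tree,
\begin{equation}
\label{equ_mgf}
\E\exp X(D)\le\E\,\zeta^{\,t|T\cap D|}.
\end{equation}
This is trivial for empty $D$. Otherwise let $A:=\mathrm{diag}(a_e)_{e\in D}$, and let $\mathbf{I}$ be the identity matrix. Expanding $\prod_{e\in D}(1+(a_e-1)\mathbf{1}[e\in T])$ gives
\begin{equation}
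\label{equ_det}
\E\prod_{e\in T\cap D}a_e=\sum_{D'\subseteq D}\det Q_{D'}\prod_{e\in D'}(a_e-1)
=\det\big(\mathbf{I}+(A-\mathbf{I})Q_D\big)=\det\big(\mathbf{I}-Q_D+Q_D^{1/2}AQ_D^{1/2}\big).
\end{equation}
Let $(\phi_k)$ be an orthonormal eigenbasis of $Q_D$, with eigenvalues $\nu_k\in[0,1]$. Put $\alpha_k:=\phi_k^{\top}A\phi_k\ge\zeta/2$. The last matrix in \eqref{equ_det} is positive semidefinite, and its diagonal entries in this basis are $1-\nu_k+\nu_k\alpha_k$. By Hadamard's inequality, its determinant is at most their product. Since $p_e=Q_{ee}$, we also have
\[
\sum_{e\in D}p_e(a_e/\zeta-1)=\tr\big((A/\zeta-\mathbf{I})Q_D\big)=\sum_k\nu_k(\alpha_k/\zeta-1).
\]
Independence of the $t$ trees and \eqref{equ_scalar} now give
\[
\E\exp X(D)\le\prod_k\Big[(1-\nu_k+\nu_k\alpha_k)\exp\big(-\nu_k(\alpha_k/\zeta-1)\big)\Big]^t\le\prod_k(1-\nu_k+\nu_k\zeta^t).
\]
The identity \eqref{equ_det}, with $\zeta^t$ in place of every $a_e$, shows that the last product equals $\E\,\zeta^{t|T\cap D|}$. This proves \eqref{equ_mgf}.

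\emph{Step 3: layers.} Let $\kappa^{(1)}>\dots>\kappa^{(J)}$ be the distinct values of $\kappa_e$, and put $\kappa^{(J+1)}:=0$. Define
\[
\edges_0:=\emptyset,\qquad\edges_j:=\{e:\kappa_e\ge\kappa^{(j)}\},\qquad B_j:=\edges_j\setminus\edges_{j-1}.
\]
Almost surely, the forest $T\cap\edges_j$ has the same components as $(\nodes,\edges_j)$. Otherwise, some edge of $\edges_j$ could be exchanged for a lighter edge of $T$, contradicting maximality. Hence $r_j:=|T\cap B_j|$ is not random, and $\sum_jr_j=N-1$. Using $Q=Q^{\top}=Q^2$, we get
\[
0=\mathrm{Var}\,|T\cap B_j|=\sum_{e\in B_j}Q_{ee}-\sum_{e,f\in B_j}Q_{ef}^2=\sum_{e\in B_j,\ f\notin B_j}Q_{ef}^2 .
\]
So $Q$ is block diagonal, and the probabilities $\Prob(D\subseteq T)$ factorize over the layers $B_j$. These probabilities determine the law of $T$. Therefore $T\cap B_1,\dots,T\cap B_J$ are independent.

Let $\mathcal{D}_j$ be the family of distinct edge sets of the form $\cut(S)\cap\edges_j$ with $S\subseteq\nodes$. It contains the empty set. Almost surely,
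\begin{equation}
\label{equ_inj}
D\mapsto T\cap D\quad\text{is injective on }\mathcal{D}_j .
\end{equation}
Indeed, if $\cut(S)$ and $\cut(S')$ agree on $T\cap\edges_j$, then no edge of $T\cap\edges_j$ leaves the symmetric difference $S\triangle S'$. This set is then a union of components of $(\nodes,\edges_j)$, so the two cuts agree on all of $\edges_j$.

\emph{Step 4: all cuts in all layers.} Put $Z_j:=\sum_{D\in\mathcal{D}_j}\exp X(D)$. Then $Z_0=1$, and $Z_j\ge1$ because of the empty set. Every $D\in\mathcal{D}_j$ extends a unique member $D'=D\cap\edges_{j-1}$ of $\mathcal{D}_{j-1}$, and $X(D)=X(D')+X(D\cap B_j)$.

Fix $D'$. By \eqref{equ_inj}, distinct extensions $D$ of $D'$ give distinct subsets $T\cap D\cap B_j$ of the $r_j$-element set $T\cap B_j$. Together with \eqref{equ_mgf}, this yields
\[
\sum_{D\text{ extends }D'}\E\exp X(D\cap B_j)\ \le\ \E\sum_{D\text{ extends }D'}\zeta^{\,t|T\cap D\cap B_j|}\ \le\ (1+\zeta^t)^{r_j}.
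\]
By independence of the layers,
\[
\E\big[Z_j\mid(n_e)_{e\in\edges_{j-1}}\big]\le(1+\zeta^t)^{r_j}Z_{j-1}.
\]
Thus $Y_j:=(1+\zeta^t)^{r_{j+1}+\dots+r_J}Z_j-1$ is a nonnegative supermartingale, with $Y_0=(1+\zeta^t)^{N-1}-1$.

If $X(D)>0$ for some $D\in\mathcal{D}_j$, then $D$ is nonempty, so $Z_j\ge2$ and $Y_j\ge1$. The maximal inequality for nonnegative supermartingales gives $\Prob(\max_jY_j\ge1)\le Y_0$. Except with probability at most $Y_0$, we therefore have
\begin{equation}
\label{equ_allcuts}
X(\cut(S)\cap\edges_j)\le0\qquad\text{for all }S\subseteq\nodes\text{ and all }j.
\end{equation}

\emph{Step 5: from cuts to signals.} Given $u$, let $S_s:=\{i:u[i]>s\}$. Then
\[
|u|_e=\int_{\mathbb{R}}\mathbf{1}[e\in\cut(S_s)]\,ds,\qquad
\kappa_e=\sum_{j=1}^J(\kappa^{(j)}-\kappa^{(j+1)})\,\mathbf{1}[e\in\edges_j].
\]
Since $W_e=\kappa_ep_e$, the left side of \eqref{equ_exp} minus its right side equals
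\[
\frac1t\sum_{j=1}^J(\kappa^{(j)}-\kappa^{(j+1)})\int_{\mathbb{R}}X(\cut(S_s)\cap\edges_j)\,ds .
\]
This is nonpositive by \eqref{equ_allcuts}. \hfill$\square$

\section{Proof of Theorem~\ref{thm_main}}

We apply Lemma~\ref{lem_exp} with
\[
\zeta:=\exp(-I(\ell))=\frac{2\sqrt{\ell}}{\ell+1},\qquad
\theta_e:=\begin{cases}\phantom{-}\frac12\log\ell&\text{for }e\in\bd,\\[2pt]-\frac12\log\ell&\text{for }e\in\inter.\end{cases}
\]
The ratio $\exp(\theta_e)/\zeta$ equals $(\ell+1)/2$ on $\bd$ and $(\ell+1)/(2\ell)$ on $\inter$. Both values exceed $1/2$. Since $1/(1-\zeta)\le1+1/I(\ell)$, condition \eqref{equ_t} gives $t(1-\zeta)\ge4$. It also gives $\zeta^t\le\exp(-4)\delta/N$, so the exceptional probability is at most $\exp(\exp(-4)\delta)-1\le\delta$.

The coefficients $\exp(\theta_e)/\zeta-1$ equal $(\ell-1)/2$ on $\bd$ and $-(\ell-1)/(2\ell)$ on $\inter$. Multiplying \eqref{equ_exp} by $2\ell/(\ell-1)$ and using \eqref{equ_H}, we obtain
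\begin{equation}
\label{equ_transfer}
\|u\|_{\inter}-\ell\|u\|_{\bd}\ \le\ \|u\|_{\inter,H}-\|u\|_{\bd,H}\qquad\text{for all }u\in\mathbb{R}^{\nodes}.
\end{equation}
This event depends only on $H$ and $\partition$. The rest of the proof is deterministic and adapts the compatibility argument of \cite{WhenIs}. It also applies to $H=\mathbf{W}$ and $\ell=1$, for which \eqref{equ_transfer} is an identity.

Let $u:=\hat{x}-x$ and $R:=\sum_{i\in\samp}|\hat{x}[i]-y_i|$. Comparing the objective at $\hat{x}$ and at $x$ gives
\[
\|\hat{x}\|_{\edges,H}-\|x\|_{\edges,H}\le(\|\noise\|_{\samp}-R)/\lambda .
\]
On interior edges we use $|\hat{x}|_e-|x|_e\ge|u|_e-2|x|_e$, and on boundary edges we use $|\hat{x}|_e-|x|_e\ge-|u|_e$. With \eqref{equ_transfer}, this gives
\begin{equation}
\label{equ_one}
\|u\|_{\inter}-\ell\|u\|_{\bd}\le(\|\noise\|_{\samp}-R)/\lambda+2\|x\|_{\inter,H}.
\end{equation}
Since $\|u\|_{\samp}\le R+\|\noise\|_{\samp}$, inequality \eqref{equ_compat} gives
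\begin{equation}
\label{equ_two}
L\|u\|_{\bd}-\|u\|_{\inter}\le K(R+\|\noise\|_{\samp}).
\end{equation}
Add $L+1$ times \eqref{equ_one} to $\ell+1$ times \eqref{equ_two}. The left side becomes $(L-\ell)\|u\|_{\TV}$. On the right side, $R\ge0$ has coefficient $(\ell+1)K-(L+1)/\lambda$, which is nonpositive for $\lambda\le\lambda^*$. Dropping this term proves \eqref{equ_main}. For clustered $x$ we have $\|x\|_{\inter,H}=0$, and $\lambda=\lambda^*$ gives \eqref{equ_main_clustered}. \hfill$\square$

\section{Proof of Theorem~\ref{thm_converse}}
\label{app_converse}

\emph{Step 1: a necessary condition for recovery.} Let $x\in\{0,1\}^{\nodes}$. Call an unsampled node $v$ \emph{consistent} if
\[
\sum_{j\ne v:\ x[j]=x[v]}H_{\{v,j\}}\ >\ \sum_{j:\ x[j]\ne x[v]}H_{\{v,j\}} .
\]
Suppose that recovery does not fail. As $\graph$ is connected, there is then a $\lambda>0$ for which every solution $\hat{x}$ differs from $x$ by a constant. For such a solution and an unsampled node $v$, the value $\hat{x}[v]$ is the unique minimizer of $s\mapsto\sum_{j\ne v}H_{\{v,j\}}|s-\hat{x}[j]|$. Otherwise, changing $\hat{x}$ at $v$ alone would give a solution whose error is not constant. Hence $v$ is consistent. So recovery fails as soon as one unsampled node is inconsistent.

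\emph{Step 2: a sufficient condition for the NCC.} Consider a graph with unit weights in which no two unsampled nodes are adjacent. Suppose that, at each unsampled node, at most a fraction $1/(L+1)$ of the edges are boundary edges. Then the NCC holds with margin $L$ and any $K$ that is at least $L$ times the largest degree in $\samp$.

To see this, send $L$ units along each boundary edge as prescribed. An unsampled node with $k$ boundary edges has an imbalance of at most $Lk$, and it has at least $Lk$ interior edges. Cancel the imbalance by spreading it evenly over these edges. Interior edges between sampled nodes carry no flow. Every edge carries at most $L$, which bounds the demands on $\samp$.

\emph{Step 3: the graph.} Let $q$ be the power of two with $\log^2N\le q<2\log^2N$. A \emph{block} has one node for each of the $q^2$ \emph{points} of $\mathbb{F}_q^2$. It also has one node for each of the $q^3$ \emph{curves} $\{(s,f(s)):s\in\mathbb{F}_q\}$, where $f$ is a polynomial of degree at most two. Each curve is joined to its $q$ points. Two curves share at most two points, and each point lies on $q^2$ curves.

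Take $\lfloor N/(q^3+q^2)\rfloor$ disjoint blocks and add extra nodes to reach a total of $N$. Let $\samp$ consist of all points and extra nodes, and join the nodes of $\samp$ by a path. The graph is connected, and $|\samp|\le N/q+q^3+q^2=O(N/\log^2N)$. Put $K:=L(q^2+2)$.

\emph{Step 4: a random signal.} Choose $L'>L$ such that
\[
\beta:=(1-\eta/2)\,I(L')/I(L)<1,
\]
and let $\rho:=1/(L'+1)$. Independently in each block, pick a uniformly random curve $v^*$ and a fair bit $b$, and set $x[v^*]:=b$. Each point on $v^*$ independently receives the label $1-b$ with probability $\rho$, and the label $b$ otherwise. All remaining nodes receive the label $0$.

Call $x$ \emph{valid} if, in every block, at most $q/(L+1)$ points on $v^*$ have the label $1-b$. By Hoeffding's inequality, $x$ is invalid with probability at most $N\exp\big(-2q(\frac{1}{L+1}-\rho)^2\big)=o(1)$. A curve other than $v^*$ disagrees with at most $2\le q/(L+1)$ of its points. By Step~2, the partition of a valid signal into its level sets satisfies the NCC with parameters $K,L$.

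\emph{Step 5: many curves with few neighbours.} Fix a deterministic $H$ with at most $(1-\eta)N\log N/I(L)$ edges. All asymptotic estimates below are uniform in $H$. Let $\Delta$ be the smallest even integer that is at least $(1-\eta/2)\log N/I(L)$. For large $N$ we have $\Delta\le q$. Call a curve \emph{light} if it has at most $\Delta$ $H$-neighbours in $\samp$ and at most $q$ $H$-neighbours in total.

An edge between a curve and $\samp$ is incident to only one curve. So at most $N(1-\eta)/(1-\eta/2)\le(1-\eta/2)N$ curves violate the first requirement. At most $O(N/\log N)$ curves violate the second. There are $N-o(N)$ curves, so at least $\eta N/4$ are light for large $N$. Hence at least $\eta N/(4q^3)$ blocks contain a light curve. Mark one light curve in each of them.

Say that two of these blocks conflict if the marked curve of one has an $H$-neighbour in the other. The conflict graph has average degree at most $2q$. By Tur\'an's theorem, it has an independent set $\mathcal{B}$ with
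\[
|\mathcal{B}|\ge\frac{\eta N}{4q^3(2q+1)}=N^{1-o(1)}.
\]

\emph{Step 6: some marked curve is inconsistent.} Condition on the labels outside the blocks of $\mathcal{B}$. For each block in $\mathcal{B}$, the consistency of its marked curve now depends only on the labels in that block. These events are therefore independent.

Consider one such block, with marked curve $v$. With probability $q^{-3}$ we have $v^*=v$. Given this, all $H$-neighbours of $v$ have fixed labels, except for at most $\Delta$ points on $v$. Complete these to a fixed set of exactly $\Delta$ points on $v$. Exactly half of this set has the label $1$ with probability
\[
\binom{\Delta}{\Delta/2}\big(\rho(1-\rho)\big)^{\Delta/2}\ \ge\ \frac{\big(2\sqrt{\rho(1-\rho)}\big)^{\Delta}}{\Delta+1}=\frac{\exp(-\Delta I(L'))}{\Delta+1}.
\]
Each such label pattern is equally likely under $b=0$ and $b=1$. Given the pattern, $b$ is thus still uniform, and $v$ is consistent for at most one value of $b$. So $v$ is inconsistent with probability at least
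\[
\frac{\exp(-\Delta I(L'))}{2q^3(\Delta+1)}=N^{-\beta-o(1)}.
\]
By Step~1, recovery succeeds with probability at most $\exp(-N^{1-\beta-o(1)})$ over the choice of $x$.

The same bound holds for a random $H$ that is independent of $x$. Conditioning on validity increases it by a factor of at most two. By averaging, some fixed valid signal is recovered with probability at most $2\exp(-N^{1-\beta-o(1)})$ over the choice of $H$. The theorem follows with $c=(1-\beta)/2$. \hfill$\square$

\section{Proof of Corollary~\ref{cor_det}}

(a) Call a partition \emph{admissible} if it satisfies the NCC, with some $K$ and some $L>1$, for some sampling set of size at most $m$. We show that there are at most $N^m$ admissible partitions. Enlarging the sampling set preserves the NCC, so we may take $|\samp|=m$. Every cluster meets $\samp$, since otherwise its indicator would violate \eqref{equ_compat}.

Suppose that $\partition$ and $\partition'$ are both admissible for the same $\samp$ and induce the same partition of $\samp$. Give the parts of this induced partition distinct values. Extend these values to signals $x$ and $x'$ that are clustered for $\partition$ and $\partition'$, respectively. Then $u:=x'-x$ vanishes on $\samp$.

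If $u\ne0$, then $\|u\|_{\TV}>0$. Inequality \eqref{equ_compat} with $L>1$ then gives $\|u\|_{\inter}>\|u\|_{\bd}$, and hence
\[
\|x'\|_{\TV}\ge\|x\|_{\TV}+\|u\|_{\inter}-\|u\|_{\bd}>\|x\|_{\TV}.
\]
Exchanging the two partitions gives the opposite inequality, a contradiction. So $x=x'$ and $\partition=\partition'$.

An $m$-element set has at most $m!$ partitions. There are thus at most $\binom{N}{m}m!\le N^m$ admissible partitions. Apply Theorem~\ref{thm_main} with $\delta=\exp(-1)N^{-m}$. By a union bound, some realization of $H$ works for all of them.

(b) Suppose that an unsampled node $v$ has at most $m/(L+1)$ neighbours in the subgraph. Let $x$ be the indicator of these neighbours. By Step~2 of Appendix~\ref{app_converse}, the partition into level sets of $x$ satisfies the NCC with parameters $LN$ and $L$. The node $v$ is inconsistent, so recovery fails by Step~1. Hence each of the $N-m$ unsampled nodes must keep more than $m/(L+1)$ edges. \hfill$\square$

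\end{document}
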